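\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\alg}{\mathsf{Alg}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\guard}{\mathsf{Guard}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{The Competitive Ratio of Online Facility Location with\\ Submodular, Symmetric, and Monotone Norms}
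\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online facility location when the $n$ connection costs are aggregated by a norm. Patton, Russo, and Singla gave randomized $O(\log\rho)$-competitive algorithms for submodular and for symmetric norms, where $\rho=\|\ones\|/\min_i\|e_i\|$, and asked whether every monotone norm admits a polylogarithmic ratio. We give \emph{deterministic} $O(\log\rho/\log\log\rho)$-competitive algorithms for both classes, with arbitrary opening costs. This determines the competitive ratio of every symmetric norm up to a universal constant. We also answer their question in the negative and find the exact exponent: over monotone norms with $\rho\le\mathrm{poly}(n)$, the optimal randomized ratio is $n^{1/4}$ up to logarithmic factors.
\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}
\clearpage

\section{Introduction}

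In online facility location, requests appear one at a time in a metric space, and an algorithm must trade the price of new facilities against the distances that requests travel. When these distances are added up, the problem is well understood. Meyerson~\cite{Mey01} gave an $O(\log n)$-competitive algorithm, and Fotakis~\cite{Fot08} showed that the optimal ratio is $\Theta(\log n/\log\log n)$. A sum, however, says nothing about how the burden is shared. One may care instead about the worst-served requests, or about the worst-served of many overlapping groups. Such objectives are norms of the vector of distances.

Patton, Russo, and Singla~\cite{PRS23} introduced this generalization of the online problem and obtained logarithmic ratios for submodular norms and symmetric norms. Their upper and lower bounds do not meet, and they left the case of arbitrary monotone norms open. This paper addresses the question that remains:
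\begin{quote}
\emph{What is the optimal competitive ratio of online facility location for each of these classes of norms?}
\end{quote}
We answer it up to constants for submodular and symmetric norms, and up to logarithmic factors for monotone norms.

\subsection{Norms and the Model}\label{sec:model}

We write $\ones_S$ for the indicator vector of $S\subseteq[n]$, and set $\ones_{\le k}=\ones_{[k]}$ and $\ones=\ones_{[n]}$. The decreasing rearrangement of $x$ is $x^\downarrow$, and $x_S$ is $x$ with the coordinates outside $S$ set to zero. Logarithms are binary unless a base is shown.

\begin{definition}[Classes of Norms]
A \emph{monotone norm} on $\R^n_+$ has the form $\|x\|=\max_{a\in\cA}\langle a,x\rangle$ for a compact set $\cA\subseteq\R^n_+$, with $\|e_i\|>0$ for all $i$. It is \emph{symmetric} if $\|x\|=\|x^\downarrow\|$ for all $x$. It is \emph{submodular} if $\|x\vee y\|+\|x\wedge y\|\le\|x\|+\|y\|$ for all $x,y$, where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. We set $\rho:=\|\ones\|/\min_i\|e_i\|$.
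\end{definition}

For example, $\rho=n^{1/p}$ for the $\ell_p$ norm, and $\rho\le n$ whenever all the $\|e_i\|$ are equal. For $\rho<16$, the expression $\log\rho/\log\log\rho$ stands for a constant.

\paragraph*{Online Facility Location}
The algorithm is given a finite metric space $(\cM,d)$, opening costs $f:\cM\to\R_+$, and the norm. At most $n$ requests $x_1,x_2,\ldots\in\cM$ then arrive. On seeing $x_i$, the algorithm enlarges its set of open facilities from $F_{i-1}$ to a nonempty set $F_i$, and incurs the distance $d_i=d(x_i,F_i)$. Its cost is $f(F)+\|\bd\|$, where $F$ is the final set, $f(F)=\sum_{q\in F}f(q)$, and $\bd=(d_i)$ is padded with zeros. An optimal offline solution has facilities $F^*$, distances $d_i^*=d(x_i,F^*)$, and cost $\OPT$. Randomized algorithms face an oblivious adversary.

Allowing several openings in one step adds no power, since each opening can be postponed until a request uses it. By scaling the norm and the metric in opposite directions, we assume throughout that $\min_i\|e_i\|=1$. Thus
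\[
\|\ones\|=\rho\qquad\text{and}\qquad\|x\|_\infty\le\|x\|.
\]

\subsection{Results}

\paragraph*{Submodular Norms}
The main theorem of~\cite{PRS23} is a randomized algorithm for submodular norms with expected cost $O(\log\rho)\cdot f(F^*)+O(1)\cdot\|\bd^*\|$. We remove the randomness and extend this guarantee to a trade-off, of which it is the case $\lambda=2$.

\begin{theorem}\label{thm:submod}
For every submodular norm and every $\lambda\ge2$, there is a deterministic online algorithm of cost at most
\[
4\lceil\log_\lambda 2\rho\rceil\cdot f(F^*)+(8\lambda+4)\cdot\|\bd^*\|.
\]
In particular, there is a deterministic $O(\log\rho/\log\log\rho)$-competitive algorithm.
\end{theorem}

The proof uses the auxiliary distances of~\cite{PRS23}. It also uses two ideas from Fotakis's work on $\ell_1$~\cite{Fot08}: requests save up credit for future facilities, and widely spaced distance scales gain a $\log\log$ factor. Our addition is an opening rule in which the auxiliary distance of a request also decides where its credit may be spent.

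\paragraph*{Symmetric Norms}
To our knowledge, the best previous ratio for symmetric norms is the randomized $O(\log\rho)$ of~\cite{PRS23}. The same paper proves a lower bound of $\Omega(\log\rho/\log\log\rho)$ for each symmetric norm, even for uniform opening costs and randomized algorithms~\cite[Appendix~B.3]{PRS23}. We close the gap.

\begin{theorem}\label{thm:sym}
For every symmetric norm, there is a deterministic $O(\log\rho/\log\log\rho)$-competitive algorithm, which runs in polynomial time given a value oracle for the norm. Hence the optimal ratio for every symmetric norm is $\Theta(\log\rho/\log\log\rho)$, with or without randomization.
\end{theorem}

This does not follow from Theorem~\ref{thm:submod}. Replacing a symmetric norm by a submodular one can lose a factor $\Omega(\log\rho/\log\log\rho)$~\cite[Section~2.2]{PRS23}, and the trade-off multiplies this loss by $\lambda$. We instead control, at each distance scale, the number of requests served beyond that distance. The key fact is that a single list of targets for these numbers, of small norm, is adequate for every offline solution at almost every scale.

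\paragraph*{Monotone Norms}
The first open problem in~\cite{PRS23} asks whether a polylogarithmic ratio is possible for all monotone norms. It is not, and the following two theorems identify the correct power of $n$.

\begin{theorem}\label{thm:upper}
For every monotone norm with $n\ge2$, there is a randomized online algorithm with competitive ratio $O(n^{1/4}\sqrt{\log n}\cdot\log2\rho)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $n\ge2$, there is a monotone norm with $\|e_1\|=\dots=\|e_n\|=1$, and hence $\rho\le n$, for which every randomized online algorithm has ratio $\Omega((n/\log n)^{1/4})$. There are also monotone norms with arbitrarily large $\rho$ that force ratio $\rho/9$. Both bounds hold on uniform metrics with uniform opening costs.
\end{theorem}

The second lower bound is tight as well: running Theorem~\ref{thm:submod} with the submodular norm $\rho\|\cdot\|_\infty$ is $O(\rho)$-competitive for any monotone norm. The algorithm of Theorem~\ref{thm:upper} comes from the minimax theorem, and we make no claim about its running time.

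\subsection{Further Related Work}

Kesselheim, Molinaro, and Singla~\cite{KMS24} treat online covering and load balancing with norm objectives through supermodular approximations. Chen, Im, and Sirri~\cite{CIS26} recently obtained the optimal ratio for load balancing on unrelated machines with symmetric norms. For stochastic probing, the other main application in~\cite{PRS23}, Li, Liu, and Zhang~\cite{LLZ25} proved a polylogarithmic adaptivity gap for all monotone norms. Theorem~\ref{thm:lower} shows that facility location behaves differently.

Our proofs draw on several other sources. Lemma~\ref{lem:profile} rounds a \emph{stable lottery}, a notion from committee selection due to Cheng, Jiang, Munagala, and Wang~\cite{CJMW20} (see also~\cite{CLRVW25}). Theorem~\ref{thm:upper} follows Kesselheim, Molinaro, Patton, and Singla~\cite{KMPS26} in fixing a prior and acting on the posterior of the offline optimum; the probabilistic inequality that it needs, Lemma~\ref{lem:posterior}, is new. Lemma~\ref{lem:containers} is a version of Yannakakis's clique versus independent set protocol~\cite{Yan91}, which was extended to bounded numbers of witnesses in~\cite{KNSW94,GT03}; we claim no novelty for it. The labeling in our lower bound is a relative of Schulman's tree codes~\cite{Sch96}.

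\paragraph*{Paper Outline.}
Sections~\ref{sec:submod}, \ref{sec:sym}, and~\ref{sec:mono} treat submodular, symmetric, and monotone norms in turn. Appendix~\ref{sec:omitted} proves Lemma~\ref{lem:containers}.

\section{Online Facility Location with Submodular Norms}\label{sec:submod}

Let $\kappa=2\lambda+1$ and $h=\lceil\log_\lambda2\rho\rceil$. The algorithm gives each request $i$ an auxiliary distance $\hat d_i$ and a \emph{credit} $\delta_i:=\mu_i(\hat d_i)$, where
\[
\mu_i(z):=\|\hat\bd_{[i-1]}+ze_i\|-\|\hat\bd_{[i-1]}\|.
\]
Request $i$ \emph{supports} a location $q$ if $\kappa\, d(x_i,q)\le\hat d_i$. Each credit is initially unspent. When $x_i$ arrives, let $c_i(q)$ be the total unspent credit of the earlier requests that support $q$. Define $\hat d_i$ as the least $z\ge0$ for which one of the following holds:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $d(x_i,F_{i-1})\le z$;
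\item some $q\in\cM$ has $\kappa\, d(x_i,q)\le z$ and $c_i(q)+\mu_i(z)\ge f(q)$.
\end{enumerate}
A least such $z$ exists because $\mu_i$ is continuous and unbounded. If (a) holds at $z=\hat d_i$, nothing is opened. Otherwise the algorithm opens a location $q$ as in (b), and marks the credits of all its supporters so far, including $i$, as spent. In both cases,
\begin{equation}\label{eq:sandwich}
d_i\le\hat d_i\le d(x_i,F_{i-1}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:submod}]
Let $D=\|\hat\bd\|=\sum_i\delta_i$. Opening $q$ spends at least $f(q)$ credit, and no credit is spent twice. With~\eqref{eq:sandwich}, this bounds the total cost by $2D$.

Call request $i$ \emph{short} if $\hat d_i\le\max\{\kappa d_i^*,\,D/(2\rho)\}$, and \emph{long} otherwise. Let $S$ be the set of short requests. For $i\in S$, submodularity applied to $\hat\bd_{[i-1]}$ and $\hat\bd_{S\cap[i]}$ gives $\delta_i\le\|\hat\bd_{S\cap[i]}\|-\|\hat\bd_{S\cap[i-1]}\|$. Telescoping as in~\cite{PRS23},
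\begin{equation}\label{eq:short}
\sum_{i\in S}\delta_i\le\|\hat\bd_S\|\le\kappa\|\bd^*\|+\frac{D}{2\rho}\|\ones\|=\kappa\|\bd^*\|+\frac D2.
\end{equation}

A long request has $\hat d_i\in(D/(2\rho),D]$, and this range is covered by $h$ bands of the form $(b/\lambda,b]$.

\begin{claim}
Fix $q^*\in F^*$ and a band $(b/\lambda,b]$. Let $I$ be the set of long requests that the optimum assigns to $q^*$ and whose auxiliary distances lie in this band. Then $\sum_{i\in I}\delta_i\le f(q^*)$.
\end{claim}

To prove the claim, let $i$ be the last request of $I$. Suppose that the credit of an earlier $k\in I$ is spent before $x_i$ arrives. Then $k$ supports some $q\in F_{i-1}$, so~\eqref{eq:sandwich} gives
\[
\hat d_i\le d(x_i,q)\le d_i^*+d_k^*+d(x_k,q)<\frac{\hat d_i}{\kappa}+\frac{2b}{\kappa}.
\]
This means $\hat d_i<2b/(\kappa-1)=b/\lambda$, a contradiction. So all these credits are unspent, and since every request of $I$ supports $q^*$, we have $c_i(q^*)\ge\sum_{k\in I\setminus\{i\}}\delta_k$. For $z$ in the nonempty interval $[\kappa d_i^*,\hat d_i)$, condition (b) fails, so $c_i(q^*)+\mu_i(z)<f(q^*)$. Letting $z\uparrow\hat d_i$ proves the claim.

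Summing the claim over all bands and all $q^*$, and adding~\eqref{eq:short}, we get $D\le hf(F^*)+\kappa\|\bd^*\|+D/2$. Hence $2D\le4hf(F^*)+4\kappa\|\bd^*\|$. The competitive ratio follows by taking $\lambda=2+\sqrt{\log\rho}$.
\end{proof}

\section{Online Facility Location with Symmetric Norms}\label{sec:sym}

In this section the norm is symmetric, and
\[
\lambda=2+\lfloor(\log\rho)^{1/3}\rfloor,\qquad h=\lceil\log_\lambda2\rho\rceil,\qquad t=\lceil\sqrt h\,\rceil.
\]
Both $h$ and $\lambda t$ are $O(\log\rho/\log\log\rho)$.

\paragraph*{Proof outline for Theorem~\ref{thm:sym}}
Once $\OPT$ is guessed, only $h$ distance scales of ratio $\lambda$ matter. Suppose we know that the optimum serves at most $N$ requests beyond distance $r$. Then, for an opening cost of $O(\OPT)$, we can serve all but $2N$ requests within $3r$. If at each scale we use the largest $N$ that the norm permits, each scale adds $O(\lambda)\OPT$ to the connection cost. The resulting ratio $\lambda h$ is no better than $\log\rho$. We therefore find a second list of targets that costs only $O(\lambda t)\OPT$ over all scales together, and that any optimum exceeds at only $O(t)$ scales. The algorithm pursues both targets at every scale.

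\subsection{A Single Scale}

The following subroutine is a dual ascent in the style of Jain and Vazirani~\cite{JV01}, with a cap on the payment of each request.

\begin{lemma}\label{lem:guard}
For $\beta,r>0$ and an integer $N\ge0$, there is a deterministic online procedure $\guard_\beta(r,N)$ whose opening cost is always at most $3\beta$. If some set $F^*$ with $f(F^*)\le\beta$ is within distance $r$ of all but at most $N$ requests, then the procedure serves all but at most $2N$ requests within distance $3r$.
\end{lemma}

\begin{proof}
Let $\pi=2\beta/(N+1)$. Each location $q$ has a slack $s(q)$, initially $f(q)$. A request $x$ within $3r$ of one of the procedure's own facilities is ignored. Otherwise, let $q$ have minimum slack among the locations within $r$ of $x$. The request pays $\alpha=\min\{\pi,s(q)\}$, and every location within $r$ of $x$ loses $\alpha$ slack. If now $s(q)=0$, we open $q$. The procedure halts permanently just before any payment that would bring the total above $3\beta$.

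Each opened $q$ has received $f(q)$ from requests within $r$ of it. Any two opened facilities are more than $2r$ apart, so no request pays towards both. The opening cost is therefore at most $3\beta$.

Now let $F^*$ be as in the statement, and consider the run without the halting rule. Slacks stay nonnegative, so the requests within $r$ of $q^*\in F^*$ pay at most $f(q^*)$ together. The total payment is thus at most $\beta+N\pi\le3\beta$, and the halting rule is never invoked. Every request not served within $3r$ pays $\pi$. There are at most $\lfloor(\beta+N\pi)/\pi\rfloor=\lfloor(3N+1)/2\rfloor\le2N$ of them.
\end{proof}

\subsection{Choosing the Targets}

A \emph{profile} is a vector $N\in\{0,\dots,n\}^h$. Its weight is
\[
\Psi(N):=\Big\|\sum_{j=1}^h\lambda^{-j}\ones_{\le N_j}\Big\|.
\]
Let $Q$ consist of $0$, $n$, and the powers $1,2,4,\ldots$ up to $n$, and let $\cP=\{N\in Q^h:\Psi(N)\le4\}$.

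\begin{observation}\label{obs:profiles}
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $|S_j|\le2N_j$ for all $j$, then $\|\sum_j\lambda^{-j}\ones_{S_j}\|\le2\Psi(N)$.
\item If $\|x\|\le1$, then some $N\in\cP$ has $N_j\ge|\{i:x_i>\lambda^{-j}\}|$ for all $j$.
\end{enumerate}
\end{observation}

\begin{proof}
For (i), split each $S_j$ in two. It then suffices to prove the bound $\Psi(N)$ when $|S_j|\le N_j$. For $a\in\cA$ we have $\langle a,\ones_{S_j}\rangle\le\langle a^\downarrow,\ones_{\le N_j}\rangle$, and by symmetry $\langle a^\downarrow,y\rangle\le\|y\|$ for all $y$. Summing with weights $\lambda^{-j}$ gives the bound.

For (ii), let $N'_j=|\{i:x_i>\lambda^{-j}\}|$. Summing a geometric series in each coordinate gives $\sum_j\lambda^{-j}\ones_{\le N'_j}\le2x^\downarrow$, so $\Psi(N')\le2$. Rounding up to $Q$ at most doubles each entry, so by (i) the rounded profile lies in $\cP$.
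\end{proof}

\begin{lemma}\label{lem:profile}
There is a profile $Y\in Q^h$ with $\Psi(Y)\le8t$ such that $|\{j:N_j>Y_j\}|\le2t$ for every $N\in\cP$.
\end{lemma}

\begin{proof}
Consider the following finite zero-sum game. The minimizer picks $t$ members of $\cP$, with repetition allowed, and forms their coordinatewise maximum $M$. The maximizer picks $N\in\cP$ and receives $|\{j:N_j>M_j\}|$. Against any distribution of $N$, the minimizer can use $t$ independent samples from that distribution. At most one of $t+1$ samples is strictly largest in coordinate $j$, so $\Pr[N_j>M_j]\le1/(t+1)$. By the minimax theorem, there is a random $M$ such that
\[
\sum_j\Pr[N_j>M_j]\le\frac{h}{t+1}\le t\qquad\text{for every }N\in\cP.
\]
By the triangle inequality, $\Psi(M)\le4t$ always.

Let $Y_j$ be the least $y\in Q$ with $\Pr[M_j\le y]\ge1/2$. If $N_j>Y_j$, then $\Pr[N_j>M_j]\ge1/2$, so this happens for at most $2t$ indices. Also $\Pr[M_j\ge Y_j]\ge1/2$, so $\ones_{\le Y_j}\le2\,\E[\ones_{\le M_j}]$ coordinatewise. Convexity of the norm gives $\Psi(Y)\le2\,\E[\Psi(M)]\le8t$.
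\end{proof}

\subsection{Combining the Scales}

We will use the standard doubling scheme here and in Section~\ref{sec:mono}. While all requests lie at locations of opening cost zero, we open those locations and pay nothing. At the first other request $x$, we set $B_0=\min_q(f(q)+d(x,q))$, so that $0<B_0\le\OPT$. From then on, given online algorithms $\alg_B$, we maintain a nondecreasing guess $B\in\{B_0,2B_0,4B_0,\ldots\}$. At step $i$, we open everything that $\alg_B$ opens on $x_1,\dots,x_i$.

\begin{observation}\label{obs:doubling}
The cost of this scheme is at most the sum, over the guesses $B$ used, of the cost of $\alg_B$ on the prefix ending with the last step that uses $B$.
\end{observation}

Indeed, our facility set is the union of those of the runs, apart from free facilities, and our distance vector is dominated by the sum of theirs.

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
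Take $Y$ from Lemma~\ref{lem:profile}, and let $U_j=\max_{N\in\cP}N_j$. By monotonicity, $\lambda^{-j}\|\ones_{\le U_j}\|\le4$. For a guess $B$, set $\beta=B/h$, $\gamma=B/(\lambda t)$, and $r_j=\gamma\lambda^{-j}$. The algorithm $\alg_B$ opens the facilities of the $2h+1$ procedures
\[
\guard_\beta(r_0,0),\qquad\guard_\beta(r_j,Y_j),\quad\guard_\beta(r_j,U_j)\qquad(j=1,\dots,h).
\]
Its opening cost is at most $3\beta(2h+1)\le9B$.

Suppose that $B\ge B^*:=hf(F^*)+\lambda t\|\bd^*\|$, so that $f(F^*)\le\beta$ and $\|\bd^*\|\le\gamma$. Every $d_i^*$ is at most $r_0$, so the first procedure ensures $d_i\le3r_0$ for all $i$. With $S_j=\{i:d_i>3r_j\}$, it follows that
\[
\bd\le3r_h\ones+3\lambda\gamma\sum_{j=1}^h\lambda^{-j}\ones_{S_j}.
\]
Apply Observation~\ref{obs:profiles}(ii) to $\bd^*/\gamma$ to obtain $N\in\cP$, and let $J=\{j:N_j>Y_j\}$, so that $|J|\le2t$. By Lemma~\ref{lem:guard}, $|S_j|\le2Y_j$ for $j\notin J$, and $|S_j|\le2U_j$ for all $j$. Observation~\ref{obs:profiles}(i) now gives
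\[
\Big\|\sum_j\lambda^{-j}\ones_{S_j}\Big\|\le2\Psi(Y)+\sum_{j\in J}2\lambda^{-j}\|\ones_{\le U_j}\|\le16t+16t.
\]
Since $r_h\rho\le\gamma$, we obtain $\|\bd\|\le3\gamma+96\lambda t\gamma\le99B$. So whenever $B\ge B^*$, the cost of $\alg_B$ is at most $108B$, on the whole input and hence on every prefix.

Now run the doubling scheme. At each step, double $B$ until the simulated cost of $\alg_B$ on the current prefix is at most $108B$, counting an unserved request as infinite cost. No guess exceeds $2B^*$, so by Observation~\ref{obs:doubling} the total cost is at most
\[
432B^*=O(h+\lambda t)\cdot\OPT=O\Big(\frac{\log\rho}{\log\log\rho}\Big)\cdot\OPT.
\]

Finally, $\rho\le n$ implies $|Q|^h\le(\log n+3)^{O(\log n/\log\log n)}=n^{O(1)}$. So $\cP$, $U$, and $Y$ can be found by exhaustive search in polynomial time.
\end{proof}

\section{Online Facility Location with Monotone Norms}\label{sec:mono}

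\paragraph*{Proof outline for Theorem~\ref{thm:upper}}
By the minimax theorem, we may assume that the input comes from a known distribution. At scale $r$, we make sure that a facility is open near $x_i$ whenever the conditional probability of $d_i^*\le r$ exceeds $\eps$. This costs $\OPT/\eps$ in expectation. Each remaining request was very likely, when it arrived, to be far from $F^*$. These predictions are made at different times, however, and we must bound the norm of all of them together. We first prove the inequality that does this.

\subsection{An Inequality for Confident Predictions}

Call $Y\subseteq[n]$ \emph{light} if $\|\ones_Y\|\le1$. Set
\[
b=\lceil\log(n+1)\rceil,\qquad k=\lceil n^{1/4}\sqrt b\,\rceil,\qquad\eps=\frac1{16k}.
\]
This subsection does not use the normalization $\min_i\|e_i\|=1$.

\begin{lemma}\label{lem:posterior}
Fix a monotone norm and a finite probability space with a filtration $\cG_1\subseteq\dots\subseteq\cG_n$. Let $O\subseteq[n]$ be a random set that is always light, and let
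\[
A=\{i:\Pr[i\notin O\mid\cG_i]\le\eps\}.
\]
Then $\E\|\ones_A\|=O(k)$.
\end{lemma}

The exponent $1/4$ comes from gaining a factor of $k$ three times. After a fixed set of norm $k$ is removed, $O$ has at most $n/k$ elements. The wrong predictions $A\setminus O$ then number $n/k^2$ in expectation. Finally, inside any \emph{fixed} set, $A$ splits into light groups of about $k$ elements, which suggests a norm of $n/k^3\le k$. The next claim makes this last step precise.

\begin{claim}\label{clm:groups}
In the setting of Lemma~\ref{lem:posterior}, for every fixed $C\subseteq[n]$ and every integer $u\ge0$,
\[
\Pr\Big[\|\ones_{A\cap C}\|>1+\frac{2|A\cap C|}{k}+u\Big]\le2^{-u}.
\]
\end{claim}

\begin{proof}
Scan $A\cap C$ in increasing order and cut it into groups. An element joins the current group if the result is light and has at most $k$ elements; otherwise it starts a new group. Each $i\in A$ lies in $O$ with positive probability, so $\{i\}$ is light. Hence all groups are light, and $\|\ones_{A\cap C}\|$ is at most the number $J$ of groups. Call a group \emph{broken} if it has fewer than $k$ elements and is not the last one.

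Let $E\in\cG_i$ be an event on which group $g$ starts at $i$. Let $K$ consist of the first $k$ elements of $A\cap C\cap\{i,\dots,n\}$, or all of them if there are fewer. If $E$ occurs and group $g$ is broken, then this group and the next element form a subset of $K$ that is not light, so $K\not\subseteq O$. For $i'\ge i$, the event $E\cap\{i'\in K\}$ belongs to $\cG_{i'}$ and implies $i'\in A$. Therefore
\[
\Pr[E,\ g\text{ is broken}]\le\sum_{i'\ge i}\Pr[E,\ i'\in K,\ i'\notin O]\le\eps\sum_{i'\ge i}\Pr[E,\ i'\in K]\le\frac{\Pr[E]}{16}.
\]
The event that group $g$ starts at $i$ and that specified earlier groups are broken belongs to $\cG_i$. Summing over $i$ and inducting, any $s$ specified groups all exist and are broken with probability at most $16^{-s}$. So, for each $j\ge1$, the probability that at least $j/2$ of the groups $1,\dots,j$ exist and are broken is at most $2^j16^{-j/2}=2^{-j}$.

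On the event in the claim, $j=J-1$ satisfies $j\ge u+1$ and $j/2>|A\cap C|/k$. At most $|A\cap C|/k$ groups have $k$ elements, so at least $j/2$ of the first $j$ groups are broken. The probability is thus at most $\sum_{j\ge u+1}2^{-j}=2^{-u}$.
\end{proof}

The set on which we need Claim~\ref{clm:groups} is random. We will enclose it in a member of a small fixed family, using the following lemma, which is proved in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:containers}
Let $V\subseteq[n]$, let $T\ge1$ be an integer, and let $\cS,\cY$ be families of subsets of $V$ with $|S\cap Y|\le T$ for all $S\in\cS$ and $Y\in\cY$. There is a family $\cC$ of at most $2^{Tb^2}$ subsets of $V$ such that, for all $S\in\cS$ and $Y\in\cY$, some $C\in\cC$ has $S\subseteq C$ and $|C\cap Y|\le Tb$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:posterior}]
Start with $Z=\emptyset$. While some light set has more than $n/k$ elements outside $Z$, add it to $Z$. This takes fewer than $k$ steps, so at the end $\|\ones_Z\|\le k$, and $|O\setminus Z|\le n/k$ always. Let $V=[n]\setminus Z$ and $D=(A\cap V)\setminus O$. By the definition of $A$, we have $\Pr[i\in A\setminus O]\le\eps\Pr[i\in A]$ and $\Pr[i\in O]\ge(1-\eps)\Pr[i\in A]$. Summing over $i\in V$,
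\begin{equation}\label{eq:mistakes}
\E|D|\le\frac{\eps}{1-\eps}\,\E|O\cap V|\le\frac{n}{k^2}.
\end{equation}

Let $T=\lceil k/b^2\rceil$. Let $\cY$ be the family of light subsets of $V$, and let $\cS$ be the family of subsets of $V$ that meet every light set in at most $T$ elements. Take $\cC$ from Lemma~\ref{lem:containers}. This family is not random, so Claim~\ref{clm:groups} and a union bound show that
\[
X:=\max_{C\in\cC}\Big(\|\ones_{A\cap C}\|-1-\frac{2|A\cap C|}{k}\Big)^+
\quad\text{satisfies}\quad
\E X\le\sum_{u\ge0}\min\{1,2^{Tb^2-u}\}=Tb^2+2.
\]

Now fix an outcome. Choose $a\in\cA$ with $\langle a,\ones_D\rangle=\|\ones_D\|$, and let $S=\{i\in D:a_i\ge1/T\}$. Every light $Y$ has $|S\cap Y|/T\le\langle a,\ones_Y\rangle\le1$, so $S\in\cS$. Since $O\cap V\in\cY$, some $C\in\cC$ has $S\subseteq C$ and $|C\cap O|\le Tb$. Then $S\subseteq A\cap C\subseteq D\cup(C\cap O)$, and so
\[
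\|\ones_D\|\le\frac{|D|}{T}+\|\ones_{A\cap C}\|\le\frac{|D|}{T}+1+\frac{2(|D|+Tb)}{k}+X.
\]
Using $A\subseteq O\cup Z\cup D$ and~\eqref{eq:mistakes}, we conclude that
\[
\E\|\ones_A\|\le k+4+\frac{n}{k^2T}+\frac{2n}{k^3}+3Tb^2.
\]
This is $O(k)$, because $nb^2\le k^4$ and $k\le Tb^2\le k+b^2=O(k)$.
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $B>0$ and a distribution over the request sequences with $\OPT\le B$. Fix an optimal solution for each sequence, and let $\cG_i$ be generated by the first $i$ requests, with a blank symbol for each missing request. Let $L=\lceil\log\rho\rceil$. For $j=0,\dots,L$, define
\[
r_j=2^{-j}B,\qquad O_j=\{i:d_i^*>r_j\},\qquad A_j=\{i:\Pr[i\notin O_j\mid\cG_i]\le\eps\}.
\]
Consider the following deterministic online algorithm. When $x_i$ arrives, go through $j=0,\dots,L$. If $i\notin A_j$ and no open facility is within $3r_j$ of $x_i$, open a cheapest location within $r_j$ of $x_i$.

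\emph{Opening cost.} Fix $j$, and let $c_i$ be the amount paid at step $i$ for scale $j$. It is $\cG_i$-measurable and vanishes when $i\in A_j$, so
\[
\eps\,\E\Big[\sum_ic_i\Big]\le\E\Big[\sum_{i\notin O_j}c_i\Big].
\]
Suppose $c_i>0$ and $i\notin O_j$. Then some $q^*\in F^*$ is within $r_j$ of $x_i$, and $c_i\le f(q^*)$. Every later request within $r_j$ of $q^*$ is within $3r_j$ of the new facility, so $q^*$ is charged only once. Hence $\sum_{i\notin O_j}c_i\le f(F^*)\le B$. Over all scales, the expected opening cost is at most $16k(L+1)B$.

\emph{Connection cost.} Since $d_i^*\le B$, the sets $O_0$ and $A_0$ are empty. Also $d_i\le3r_j$ whenever $i\notin A_j$. Hence
\[
\bd\le3r_L\ones+\sum_{j=1}^L6r_j\ones_{A_j}.
\]
The set $O_j$ is always light for the norm $(r_j/B)\|\cdot\|$, so Lemma~\ref{lem:posterior} gives $r_j\,\E\|\ones_{A_j}\|=O(kB)$. As $r_L\rho\le B$, we get $\E\|\bd\|=O(k(L+1)B)$.

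There are finitely many request sequences and finitely many deterministic online algorithms. The minimax theorem therefore yields a randomized algorithm $\alg_B$ with expected cost $O(k(L+1)B)$ on \emph{every} sequence with $\OPT\le B$. Run the doubling scheme, drawing the coins of each $\alg_B$ once, and always using the least guess that is at least the optimum of the current prefix. The guesses do not depend on the coins and sum to at most $4\,\OPT$. By Observation~\ref{obs:doubling}, the ratio is $O(k(L+1))=O(n^{1/4}\sqrt{\log n}\cdot\log2\rho)$.
\end{proof}

\subsection{Lower Bound}

The hard input has $m$ rounds, each with requests at $m$ new locations. One location per round is special, and its identity affects only the later rounds. The norm adds up the distances at the special locations and nearly ignores all others. Since the norm is fixed in advance, we encode the special locations so far in the choice of coordinates that the next round uses.

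For a word $w$, let $w_{<j}$ denote its first $j-1$ letters. An \emph{$(s,p)$-labeling} assigns a symbol $H(y,u)\in[p]$ to each word $y$ over $[m]$ of length less than $m$ and each $u\in[s]$, in such a way that for all $v,w\in[m]^m$,
\begin{equation}\label{eq:code}
\big|\{(j,u)\in[m]\times[s]:\ v_{<j}\ne w_{<j},\ H(v_{<j},u)=H(w_{<j},u)\}\big|\le6s.
\end{equation}

\begin{claim}\label{clm:code}
For $m\ge2$, there exist an $(\lceil m\log m\rceil,m)$-labeling and a $(1,m^m)$-labeling.
\end{claim}

\begin{proof}
For the second, take $H$ injective. For the first, choose all symbols independently and uniformly. For fixed $v,w$, the left side of~\eqref{eq:code} counts successes in at most $ms$ independent trials of probability $1/m$. It reaches $6s$ with probability at most $\binom{ms}{6s}m^{-6s}\le(e/6)^{6s}<2^{-6s}$. There are only $m^{2m}\le2^{2s}$ pairs $v,w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
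Fix an $(s,p)$-labeling. Index the coordinates by $(j,c,u,z)\in[m]\times[m]\times[s]\times[p]$ in lexicographic order, and call $j$ the round. For $w\in[m]^m$, let
\[
S_w=\{(j,w_j,u,H(w_{<j},u)):j\in[m],\,u\in[s]\},
\quad\text{and define}\quad
\|x\|=\max\Big\{\|x\|_\infty,\ \max_w\sum_{i\in S_w}x_i\Big\}.
\]
This monotone norm has $\|e_i\|=1$ for all $i$, and $\rho=ms$. The metric has a point $o$ and points $q_{j,c}$ for $j,c\in[m]$, all at distance $1$ from each other. Every opening cost is $s/m$. The adversary draws $w\in[m]^m$ uniformly. Request $(j,c,u,z)$ is placed at $q_{j,c}$ if $z=H(w_{<j},u)$, and at $o$ otherwise.

\emph{Offline cost.} Open $o$ and the points $q_{j,w_j}$, at cost $(m+1)s/m\le2s$. The requests left at distance $1$ are those of the form $(j,c,u,H(w_{<j},u))$ with $c\ne w_j$. Those lying in $S_v$ correspond to the pairs $(j,u)$ with $v_j\ne w_j$ and $H(v_{<j},u)=H(w_{<j},u)$. At most $s$ such pairs have $v_{<j}=w_{<j}$, since $j$ must then be the first position where $v$ and $w$ differ. By~\eqref{eq:code}, there are at most $6s$ others. So $\OPT\le9s$ for every $w$.

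\emph{Online cost.} Fix the algorithm's coins. Let $G_j$ be the set of $c$ such that $q_{j,c}$ is open at the end of round $j$. The first $j$ rounds are determined by $w_{<j}$, so $w_j$ is independent of $G_j$. If $w_j\notin G_j$, then all $s$ requests of $S_w$ in round $j$ are served at distance $1$. Since $\|\bd\|\ge\sum_{i\in S_w}d_i$, the expected cost is at least
\[
\sum_{j=1}^m\E\Big[\frac sm|G_j|+s\Big(1-\frac{|G_j|}{m}\Big)\Big]=ms.
\]
Averaging over the coins, every randomized algorithm has ratio at least $m/9$.

The first labeling of Claim~\ref{clm:code} uses $m^3\lceil m\log m\rceil$ coordinates. Given $n\ge16$, take the largest $m$ for which this is at most $n$, so that $m=\Omega((n/\log n)^{1/4})$. The surplus coordinates appear only in the $\ell_\infty$ term, and their requests are placed at $o$. For $n<16$ the bound is trivial. The second labeling has $\rho=m$, which gives the bound $\rho/9$.
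\end{proof}

\section{Conclusion}

The competitive ratio of online facility location is $\Theta(\log\rho/\log\log\rho)$ for every symmetric norm and in the worst case over submodular norms, and deterministic algorithms attain it. In the worst case over monotone norms it is $\Theta(\rho)$ as a function of $\rho$, and $n^{1/4}$ up to logarithmic factors when $\rho\le\mathrm{poly}(n)$. Three questions remain.

(i) \emph{Explicit Algorithms for Monotone Norms.} Can a deterministic algorithm attain the exponent $1/4$? Can an efficient one, given suitable access to the norm?

(ii) \emph{Individual Submodular Norms.} Theorem~\ref{thm:submod} is optimal as a function of $\rho$, but a particular asymmetric norm may allow a smaller ratio. Which parameter determines it?

(iii) \emph{Logarithmic Factors.} For polynomially bounded $\rho$, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of $O(\log^{7/4}n)$. What is the exact order?

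\appendix

\section{Omitted Proof from Section~\ref{sec:mono}}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:containers}]
We show by induction on $\ell$ that if $|V|<2^\ell$, then there is a family of at most $(n+1)^{T\ell}$ subsets of $V$ in which every pair $(S,Y)$ has a member $C\supseteq S$ with $|C\cap Y|\le T\ell$. The lemma is the case $\ell=b$. For $\ell=0$, take $\{\emptyset\}$.

Let $\ell\ge1$. Start with $\cS_T=\cS$ and $\cY_T=\cY$. We process $t=T,T-1,\dots,0$, maintaining that $|S\cap Y|\le t$ on $\cS_t\times\cY_t$. For each $W\subseteq V$ of size $t$, let
\[
L_W=\bigcup\{S\setminus W:W\subseteq S\in\cS_t\},\qquad R_W=\bigcup\{Y\setminus W:W\subseteq Y\in\cY_t\}.
\]
These sets are disjoint, since a common element would give a pair with $|S\cap Y|>t$. Call $W$ \emph{left} if $|L_W|\le|V|/2$. Otherwise call it \emph{right}; in that case $|R_W|\le|V|/2$.

Let $\cS_{t-1}$ consist of the members of $\cS_t$ that contain no left set of size $t$, and let $\cY_{t-1}$ consist of the members of $\cY_t$ that contain no right set of size $t$. A surviving pair has no common subset of size $t$, so the invariant is maintained, and no pair survives the step $t=0$. Consequently, for each $(S,Y)\in\cS\times\cY$, either some left $W$ has $S\subseteq W\cup L_W$, or some right $W$ has $Y\subseteq W\cup R_W$.

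We now build $\cC$.
\begin{itemize}
\item For each left $W$, apply the inductive hypothesis to the traces of $\cS$ and $\cY$ on $L_W$. For each resulting set $C'$, put $C=C'\cup W$ in $\cC$. If $S\subseteq W\cup L_W$ and $C'$ is the set provided for the traces of $(S,Y)$, then $S\subseteq C$ and $|C\cap Y|\le T(\ell-1)+|W|$.
\item For each right $W$, apply the inductive hypothesis to the traces on $R_W$. For each resulting set $C'$, put $C=C'\cup(V\setminus R_W)$ in $\cC$. If $Y\subseteq W\cup R_W$ and $C'$ is the set provided for the traces of $(S,Y)$, then again $S\subseteq C$ and $|C\cap Y|\le T(\ell-1)+|W|$.
\end{itemize}
Each $W$ has size at most $T$, and there are at most $(n+1)^T$ such sets. Hence $|C\cap Y|\le T\ell$ and $|\cC|\le(n+1)^{T\ell}$.
\end{proof}

\end{document}
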